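\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Segment Coverage in Learned Index Structures:
An Elementary Proof of the Quadratic Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many learned indexes predict the rank of a key with an error-bounded piecewise linear approximation ($\epsilon$-PLA), so their size depends on how many keys a segment covers.
For i.i.d.\ keys, Qin et al.\ stated a lower bound of $\Omega(\kappa\epsilon^2)$ on the expected coverage of optimal and greedy fitting algorithms, with $\kappa$ depending on the data.
We give a short proof whose only probabilistic inputs are the mean and variance of a binomial distribution.
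It counts keys between consecutive quantiles and follows a potential that grows by at most one per step in expectation.
The proof handles uniform and non-uniform keys together, works at finite sample size, and needs no density.
It also gives the exact leading constant for the fixed line that Qin et al.\ analyze.
A matching upper bound shows that the density factor in their general theorem is valid precisely when it stays bounded, and our result implies the theorem in all those cases.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{learned index}~\cite{kraska} locates a key in a sorted array by predicting its rank and searching near the prediction.
In the PGM-Index~\cite{pgm} and the FITing-Tree~\cite{fiting}, the predictor is piecewise linear and errs by at most $\epsilon$ on every stored key.
Each segment takes constant space, so the basic quantity is the \emph{segment coverage} $C(\epsilon)$, the expected number of keys that one segment serves.

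An optimal fit covers at least $2\epsilon$ keys with every segment but the last, on any input~\cite{pgm}.
When the \emph{gaps} between keys are i.i.d., Ferragina, Lillo, and Vinciguerra~\cite{flv} showed that coverage is quadratic for large $\epsilon$.
Qin et al.~\cite{qin} formulated a quadratic lower bound for i.i.d.\ \emph{keys}, for small as well as large $\epsilon$, and for both optimal and greedy algorithms.
Their argument uses a correlation inequality and a normal approximation of order statistics, and some of its steps are incomplete (Section~\ref{sec:limits}).
Chen and Zhang~\cite{anatomy} later obtained exact asymptotic constants for smooth densities through a Brownian limit.
This leaves a natural question:
\textbf{\emph{How little machinery does the quadratic bound need?}}

We show that one binomial computation is enough.
Cut the key range into $n$ cells of equal probability, and let $S_j$ be the number of keys in the first $j$ cells minus $j$.
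A line that follows the quantiles stays accurate until $|S_j|$ is about $\epsilon$.
The potential $S_j(S_j+1)$ starts at zero and gains at most one per cell in expectation, so this takes about $\epsilon^2$ cells.
Table~\ref{tab:compare} compares this proof with the earlier ones.

\begin{table*}[t]
\centering
\caption{Derivations of quadratic segment coverage. Assumptions A2 and A3 are stated in Section~\ref{sec:model}.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
\textbf{Work} & \textbf{Input Model} & \textbf{Regime} & \textbf{Main Tools}\\
\midrule
Ferragina et al.~\cite{flv} & i.i.d.\ gaps & large $\epsilon$ & diffusion approximation, mean exit time\\
Qin et al.~\cite{qin} & i.i.d.\ keys, A2 and A3 & large $n$ & beta moments, positive correlation, asymptotic normality\\
Chen and Zhang~\cite{anatomy} & i.i.d.\ gaps, or Lipschitz density & $\epsilon\to\infty$ & Donsker's theorem, renewal theory\\
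\textbf{This paper} & i.i.d.\ keys, A2 & finite $n$ and $\epsilon$ & binomial mean and variance\\
\bottomrule
\end{tabular}
\end{table*}

We make three contributions.
Below, $\gamma$ bounds the error of the line at the quantiles, $\rho$ is the key range, and $1/\xi$ is the density bound assumed in~\cite{qin}.
\begin{enumerate}[leftmargin=*,label={\bfseries C\arabic*:}]
\item We prove $C(\epsilon)\ge(\epsilon-\gamma)^2/7$ from first principles and without a density assumption.
The whole argument is contained in Theorems~\ref{thm:exit} and~\ref{thm:main}.
\item We deduce the bounds of~\cite{qin} for uniform keys, for arbitrary keys, and for optimal and greedy algorithms, with explicit constants.
\item We show that the leading term $\epsilon^2$ produced by the proof is exact.
This also identifies a necessary qualification.
The bound $\Omega(\sqrt\rho\,(\epsilon-\gamma)^2/\xi)$ of~\cite{qin} follows from \textbf{C1} when $\sqrt\rho/\xi$ is bounded, and is false otherwise.
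\end{enumerate}

Section~\ref{sec:prelim} recalls the algorithms and the earlier proofs.
Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds.
Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We first fix the objects under study. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[t]
\centering
\caption{Main symbols.}
\label{tab:notation}
\begin{tabular}{c|l}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$K_{(i)}$ & the key of rank $i$ among $n$ random keys\\
$q_j$ & the $(j/n)$-quantile of the key distribution\\
$m$ & the largest coverage considered ($|\mathbb I|$ in~\cite{qin})\\
$I,\ C(\epsilon)$ & the length of the covered prefix, and its mean\\
$N_j$ & the number of keys in the first $j$ cells\\
$S_j,\ \Phi_j$ & the surplus $N_j-j$ and the potential $S_j(S_j+1)$\\
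\bottomrule
\end{tabular}
\end{table}

\subsection{Error-bounded Piecewise Linear Approximation}

\begin{definition}[$\epsilon$-PLA]
For keys $k_1<\dots<k_n$, a line $\ell$ \emph{covers} the point $(k_i,i)$ if $|\ell(k_i)-i|\le\epsilon$.
An $\epsilon$-PLA splits the points into consecutive blocks, called segments, and gives each block a line that covers all its points.
\end{definition}

\subsection{Fitting Algorithms}\label{sec:algs}

The algorithms analyzed in~\cite{qin} read the points from left to right.
They extend the first segment for as long as some \emph{admissible} line covers all of it.
For the \textbf{optimal} algorithms (ParaOptimal~\cite{orourke}, SlideFilter~\cite{swing}, and OptimalPLA~\cite{xie}), every line is admissible.
For the \textbf{greedy} algorithms, the admissible lines are those through a pivot.
The pivot is the first point in SwingFilter~\cite{swing} and the midpoint of the first two points in GreedyPLA~\cite{xie}.
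We use no other property of these algorithms.

\subsection{Limitations of Existing Proofs}\label{sec:limits}

Let $I$ be the number of consecutive keys, starting from the smallest, that a line covers.
Qin et al.\ define coverage as $\E[I]$, but the expression they estimate is
\begin{equation}\label{eq:W}
W(\epsilon)=\sum_i i\,\Pr(I\ge i)=\E\left[\frac{I(I+1)}2\right].
\end{equation}
In the uniform case their estimate of $\Pr(I\ge i)$ is $\exp(-i^2/(2\epsilon^2))$, which gives only $\Omega(\epsilon)$ for $\E[I]=\sum_i\Pr(I\ge i)$.
That estimate relies on a positive correlation between the covering events, whose proof is omitted.
Their general case also treats $K_{(i)}$ as normal for all $i\ge1$, although at a fixed rank even uniform keys have a gamma limit.
We bound $\E[I]$ itself. Since $W(\epsilon)\ge\E[I]$, our lower bounds hold under either reading.

The coverage laws of Chen and Zhang~\cite[Thm.~3.1, Cor.~3.2]{anatomy} give more precise information about the optimal algorithm than we seek.
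They rest on an invariance principle and are limits as $\epsilon\to\infty$.
For i.i.d.\ keys they assume a positive Lipschitz density.

\section{Lower Bound of Segment Coverage}\label{sec:lower}

Section~\ref{sec:model} states the model and the target bounds.
Section~\ref{sec:cells} analyzes keys placed uniformly in cells, and Section~\ref{sec:arbitrary} applies the result to arbitrary distributions.
Section~\ref{sec:extension} passes from a fixed line to the fitting algorithms.

\subsection{Segment Coverage and Key Assumptions}\label{sec:model}

Fix integers $1\le m\le n$ and a line $\ell(x)=\alpha x$ with $\alpha>0$.
The assumptions of~\cite{qin} are the following, with $\alpha=n/\rho$ in A2.
\begin{enumerate}[leftmargin=*,label={\bfseries A\arabic*:}]
\item $K_{(1)}<\dots<K_{(n)}$ are the order statistics of $n$ i.i.d.\ samples in $[0,\rho]$ with a continuous distribution function $F$.
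\item The quantiles $q_j=F^{-1}(j/n)$ satisfy $|\ell(q_j)-j|\le\gamma$ for $1\le j\le m$.
\item $F$ has a density $f$ that is continuous and at least $1/\xi$ at each of $q_1,\dots,q_m$.
\end{enumerate}
We set $q_0=0$, so the inequality in A2 also holds for $j=0$.

\begin{definition}[Segment Coverage]
Let $I$ be the largest $i\in\{0,\dots,m\}$ such that $\ell$ covers the $i$ smallest keys with error at most $\epsilon$.
The coverage of $\ell$ is $C(\epsilon)=\E[I]$.
The coverage $C_{\mathcal A}(\epsilon)$ of an algorithm $\mathcal A$ is the expected number of keys in its first segment.
\end{definition}

The restriction to the first segment follows~\cite{qin}.
That paper fixes $\epsilon\ge1$ and $\gamma<\epsilon$, and works in the regime
\begin{equation}\label{eq:regime}
n\to\infty,\quad m\to\infty,\quad m=o(n),\quad \rho=\Theta(n).
\end{equation}
It states that $C(\epsilon)=\Omega(\epsilon^2)$ for uniform keys and $\alpha=(n+1)/\rho$~\cite[Thm.~3]{qin}.
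Under A1--A3 with $\alpha=n/\rho$, it states~\cite[Thm.~4]{qin} that
\begin{equation}\label{eq:target}
C(\epsilon)=\Omega\left(\frac{\sqrt\rho\,(\epsilon-\gamma)^2}{\xi}\right).
\end{equation}
Its conclusion is that $C_{\mathcal A}(\epsilon)\ge\kappa\epsilon^2$ for optimal and greedy algorithms, with a data-dependent constant $\kappa$.

\subsection{Exit Time for Uniformly Placed Keys}\label{sec:cells}

Place $n$ keys independently and uniformly in cells $1,\dots,n$.
Let $N_j$ be the number of keys in the first $j$ cells, and let $S_j=N_j-j$.
Write $\F_j$ for the history $N_0,\dots,N_j$.
For an integer $t\ge1$, define
\begin{equation}\label{eq:tau}
\tau=\min\{j\ge1:\ S_j\notin[-t,t-1]\ \text{ or }\ j=m\}.
\end{equation}

\begin{theorem}[Exit Time]\label{thm:exit}
With $h=t(t+1)$, we have $\E[\tau]\ge mh/(m+h)$.
\end{theorem}

\begin{proof}
Put $\Phi_j=S_j(S_j+1)$, so $\Phi_0=0$.
Since $S_j$ is an integer, $\Phi_j\ge0$, and $\Phi_j\ge h$ whenever $S_j\notin[-t,t-1]$.

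Fix $j<m$, and let $r=n-j$ and $a=1-1/r$.
Given $\F_j$, each of the $r-S_j$ remaining keys falls in the next cell independently with probability $1/r$.
So $S_{j+1}$ has conditional mean $aS_j$ and conditional variance $a(1-S_j/r)$, and
\begin{equation}\label{eq:drift}
\begin{aligned}
\E[\Phi_{j+1}\mid\F_j]&=aS_j(aS_j+1)+a(1-S_j/r)\\
&=a^2\Phi_j+a\ \le\ \Phi_j+1.
\end{aligned}
\end{equation}
The event $\{\tau>j\}$ is determined by $\F_j$. Hence
\[
\begin{aligned}
\E[\Phi_\tau]&=\sum_{j=0}^{m-1}\E\big[(\Phi_{j+1}-\Phi_j)\mathbf 1_{\{\tau>j\}}\big]\\
&\le\sum_{j=0}^{m-1}\Pr(\tau>j)=\E[\tau].
\end{aligned}
\]
Either $\Phi_\tau\ge h$ or $\tau=m$, so $1\le\Phi_\tau/h+\tau/m$.
Taking expectations gives $1\le(1/h+1/m)\,\E[\tau]$.
\end{proof}

\textbf{Remarks.}
Stopping a quadratic potential is the classical method behind Wald's second identity~\cite{wald}.
Here the cell counts are dependent, because they sum to $n$.
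With the potential $S_j(S_j+1)$, this dependence appears only through the factor $a\le1$ in~\eqref{eq:drift}, so there is no error term to estimate.

\subsection{Segment Coverage for Arbitrary Keys}\label{sec:arbitrary}

\begin{theorem}[Segment Coverage]\label{thm:main}
Assume A1 and A2, and let $\epsilon\ge\max\{1,\gamma\}$.
Put $t=\lfloor\epsilon-\gamma\rfloor$ and $h=t(t+1)$. Then
\begin{equation}\label{eq:sharp}
C(\epsilon)\ge\frac{mh}{m+h}-t-1.
\end{equation}
Moreover, if $m\ge6(\epsilon-\gamma)^2$, then
\begin{equation}\label{eq:main}
C(\epsilon)\ge\frac{(\epsilon-\gamma)^2}{7}.
\end{equation}
\end{theorem}

\begin{proof}
The cells $(q_{j-1},q_j]$, $1\le j\le n$, each have probability $1/n$, so Theorem~\ref{thm:exit} applies to them.
Inequality~\eqref{eq:sharp} is trivial for $t=0$, so let $t\ge1$.
Suppose $K_{(i)}$ lies in a cell $j<\tau$.
Then $N_{j-1}+1\le i\le N_j$, while $S_{j-1}\ge-t$ and $S_j\le t-1$.
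These facts and A2 give, respectively,
\[
\begin{gathered}
j-t\le i\le j-1+t,\\
j-1-\gamma\le\ell(K_{(i)})\le j+\gamma.
\end{gathered}
\]
Thus $|\ell(K_{(i)})-i|\le t+\gamma\le\epsilon$.
The first $N_{\tau-1}\ge\tau-1-t$ keys are therefore covered.
So $I\ge\tau-t-1$, and Theorem~\ref{thm:exit} gives~\eqref{eq:sharp}.

For~\eqref{eq:main}, note that $\epsilon-\gamma<t+1$ and $m\ge6t^2\ge3h$.
If $t\ge2$, then~\eqref{eq:sharp} gives
\[
C(\epsilon)\ge(t+1)(3t/4-1)\ge(t+1)^2/6.
\]
If $t\le1$, one key suffices.
When the first cell is nonempty, $0\le\ell(K_{(1)})\le1+\gamma$, so $K_{(1)}$ is covered.
Hence $C(\epsilon)\ge1-(1-1/n)^n\ge1-1/e>4/7$.
\end{proof}

The two fixed-line bounds of~\cite{qin} are special cases.

\begin{corollary}[The Bounds of Qin et al.]\label{cor:qin}
Fix $\epsilon\ge1$. In the regime~\eqref{eq:regime}, the following hold.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
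\item For uniform keys on $[0,\rho]$ and $\alpha=(n+1)/\rho$, we have $C(\epsilon)\ge\epsilon^2/8$ for all large $n$.
\item Assume A1--A3 with $\alpha=n/\rho$ and a fixed $\gamma<\epsilon$.
Then~\eqref{eq:target} holds whenever $\sqrt\rho/\xi=O(1)$.
This condition is automatic if $f\ge1/\xi$ throughout $[q_1,q_m]$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $\ell(q_j)-j=j/n$, so~\eqref{eq:main} applies with $\gamma=m/n\to0$.
The first claim of (b) is immediate from~\eqref{eq:main}.
For the second, A2 gives
\[
\frac{m-1}{n}=\int_{q_1}^{q_m}f\ \ge\ \frac{q_m-q_1}{\xi}\ \ge\ \frac{\rho\,(m-1-2\gamma)}{n\,\xi}.
\]
So $\rho/\xi\le2$ for large $m$, and $\sqrt\rho/\xi\le2/\sqrt\rho\to0$.
\end{proof}

\textbf{Remarks.}
When the density bound holds on the whole interval, \eqref{eq:main} thus exceeds the expression in~\eqref{eq:target} by a factor $\Omega(\sqrt n)$.
Section~\ref{sec:upper} shows that~\eqref{eq:target} fails whenever $\sqrt\rho/\xi$ is unbounded, so part (b) omits no case in which it is true.

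\subsection{Extension to Optimal and Greedy Algorithms}\label{sec:extension}

It remains to move the line onto the pivot.
We use the translation argument that also appears in~\cite[Sec.~3.2]{anatomy}.

\begin{theorem}[Coverage of Fitting Algorithms]\label{thm:algs}
Assume A1 and A2.
The optimal algorithms satisfy $C_{\mathcal A}(\epsilon)\ge C(\epsilon)$, and the greedy algorithms satisfy $C_{\mathcal A}(\epsilon)\ge C(\epsilon/2)$.
If $\epsilon\ge1$ and $m\ge6\epsilon^2$, all of them satisfy
\[
C_{\mathcal A}(\epsilon)\ge\kappa\epsilon^2,\qquad \kappa=\frac1{(2\gamma+6)^2}.
\]
\end{theorem}

\begin{proof}
The first claim holds because $\ell$ is admissible for an optimal algorithm.
For the second, every segment contains at least one key, so suppose $\ell$ covers the first $k\ge2$ points with error at most $\epsilon/2$.
The pivot is a convex combination of the first two points, so its vertical distance from $\ell$ is at most $\epsilon/2$.
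The parallel line through the pivot is admissible and covers all $k$ points with error at most $\epsilon$.

The last claim follows from $C_{\mathcal A}(\epsilon)\ge1$ if $\epsilon\le2\gamma+6$.
Otherwise $\epsilon-2\gamma\ge6\epsilon/(2\gamma+6)$, and~\eqref{eq:main} gives
$C_{\mathcal A}(\epsilon)\ge C(\epsilon/2)\ge(\epsilon-2\gamma)^2/28\ge\kappa\epsilon^2$.
\end{proof}

\textbf{Remarks.}
This step replaces the auxiliary fixed-slope algorithm of~\cite{qin} and the induction that compares it with SwingFilter.
The proof of the lower bound is now complete.

\section{Upper Bound of Segment Coverage}\label{sec:upper}

Nothing above depends on this section.
Its purpose is to show that the short proof loses nothing in the leading term, and that the condition in Corollary~\ref{cor:qin}(b) is necessary.

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
Assume A1 and A2, and put $s=\lfloor\epsilon+\gamma\rfloor+1$.
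Suppose $m\le n/2$ and $n>4s^2$, and let $M=(s+3)^2/(1-4s^2/n)$. Then
\[
C(\epsilon)\le M+s,\qquad W(\epsilon)\le2M^2+s^2.
\]
\end{theorem}

\begin{proof}
Define $\tau$ by~\eqref{eq:tau} with $s$ in place of $t$.
The surplus falls by at most one per step, so $S_\tau\ge-s-1$.

We first check that $I<\tau+s$.
This is clear if $\tau=m$.
If $S_\tau\ge s$, the key of rank $i=\tau+s$ is at most $q_\tau$, so $\ell(K_{(i)})-i\le\gamma-s<-\epsilon$.
If $S_\tau=-s-1$, the key of rank $i=\tau-s=N_\tau+1$ exceeds $q_\tau$, so $\ell(K_{(i)})-i\ge s-\gamma>\epsilon$.

Next we bound the final potential.
If $S_\tau<s$, then $\Phi_\tau\le s(s+1)$.
For an upward exit, condition on a history $\F_j$ with $\tau>j$, and let $X$ be the binomial count of the next cell.
Its mean and variance are at most $n/(n-j)\le2$.
An upward exit at this step means $X\ge u$, where $u=s+1-S_j$, and then $S_\tau=s+X-u$.
Given $X\ge u$, the excess $X-u$ is stochastically dominated by the unconditioned $X$, because the trials after the $u$-th success are fresh and fewer in number.
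Given such an exit, the mean of $\Phi_\tau$ is therefore at most $(s+2)(s+3)+2\le(s+3)^2$.
Averaging over the time and type of the last step gives $\E[\Phi_\tau\mid\F_k]\le(s+3)^2$ on $\{\tau>k\}$, for every $k\ge0$.

On $\{\tau>j\}$ we have $\Phi_j\le s(s-1)$, so the equality in~\eqref{eq:drift} gives
\[
\E[\Phi_{j+1}-\Phi_j\mid\F_j]\ge1-\frac{1+2\Phi_j}{n-j}\ge1-\frac{4s^2}{n}.
\]
Summing over $k\le j<\tau$ as in Theorem~\ref{thm:exit}, and using $\Phi_k\ge0$, we obtain
\[
\E[(\tau-k)^+]\le M\Pr(\tau>k).
\]
The case $k=0$ gives $\E[\tau]\le M$.
The sum over all $k\ge0$ gives $\E[\tau(\tau+1)/2]\le M\,\E[\tau]\le M^2$.
Both claims follow, since $I<\tau+s$ and $I(I+1)/2\le(\tau+s)^2/2\le\tau^2+s^2$.
\end{proof}

\textbf{Remarks.}
Fix $\epsilon\ge1$ and $\gamma<\epsilon$.
In the regime~\eqref{eq:regime}, Theorems~\ref{thm:main} and~\ref{thm:upper} give
\[
t^2-1-o(1)\le C(\epsilon)\le(s+3)^2+s+o(1).
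\]
Thus $C(\epsilon)=\epsilon^2+O((1+\gamma)\epsilon)$ for large $n$, whatever the density.

In particular, both $C(\epsilon)$ and $W(\epsilon)$ stay bounded as $n$ grows.
Under either reading of coverage, \eqref{eq:target} therefore holds \emph{if and only if} $\sqrt\rho/\xi=O(1)$.
A3 alone does not ensure this, because it constrains $f$ at finitely many points.
For example, take $\rho=n$ and a positive continuous density on $[0,n]$ with period $1$, mass $1/n$ per period, and a narrow peak of height $1$ at each integer.
Then $q_j=j$, $\gamma=0$, and $\xi=1$, so~\eqref{eq:target} would assert a coverage of $\Omega(\sqrt n\,\epsilon^2)$.

\section{Related Work}\label{sec:related}

We discuss earlier work on coverage, the sources of our method, and other analyses of learned indexes.

\textbf{Segment Coverage.}
Viewing coverage as an exit time is due to Ferragina, Lillo, and Vinciguerra~\cite{flv}.
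The model, the quantile condition A2, and the target bounds are those of Qin et al.~\cite{qin}.
The closest later work is that of Chen and Zhang~\cite{anatomy}.
They obtain the asymptotic constants $3.54$ for optimal fitting and $2.56$ for anchored fitting, rounded to two decimals, and they also analyze entire indexes.
These constants exceed the constant $1$ of a fixed line because the algorithms choose the slope after seeing the data.
Later segments can behave differently from the first.
For instance, the Swing filter loses quadratic coverage when it restarts from a fitted endpoint instead of a data point; see~\cite{restart} and~\cite[Thm.~3.4]{anatomy}.

\textbf{Stopping Times and Empirical Processes.}
Our tools are classical.
Observing the empirical distribution at the quantiles $j/n$ goes back to Kolmogorov~\cite{kolmogorov}, and the stopping argument is of Wald's type~\cite{wald}.
The relation $\E[S_{j+1}\mid\F_j]=aS_j$ is the familiar martingale property of the empirical process.
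Martingale methods yield maximal inequalities for this process~\cite{wellner,reeve}, and Le Boudec~\cite{leboudec} recently gave an elementary proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality.
A local maximal inequality would offer another route to the order $\epsilon^2$.
Our contribution is to pair the cell counts with the potential in~\eqref{eq:drift}.
This bounds the mean exit time directly and makes A2 the only condition needed on the quantiles or the density.

\textbf{Other Analyses of Learned Indexes.}
Zeighami and Shahabi~\cite{zeighami} and Croquevielle et al.~\cite{croquevielle} prove sublogarithmic or constant expected query time for random keys.
They study different index structures, which do not enforce a prescribed error bound on each segment.

\section{Conclusion}\label{sec:conclusion}

The quadratic coverage bound for i.i.d.\ keys follows from one fact: across cells of equal probability, the potential $S_j(S_j+1)$ gains at most one per cell in expectation.
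This gives the bounds of Qin et al.\ for the true expected segment length, with explicit constants and without their density assumption.
The same identity shows that the leading constant for a fixed line is exact, and determines when their density factor is valid.

\end{document}
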